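# A Counting Proof of Consistency for the New Feature Utility Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Koepke and Bilenko (2012) test whether a new feature can improve a predictor by correlating it with the loss gradient and bootstrapping the two marginals. Their main theorem gives the level and bias of this test, and its proof rests on a general bootstrap theorem for independence processes. We replace that theorem by a counting argument: a bootstrap sample splits into genuine i.i.d. samples whose expected sizes decay factorially. We obtain the level, the original bias bound, and consistency against fixed alternatives. The printed statement needs repair, since the transforms must be standardized and the null must be independence. Examples show that it fails otherwise.

## 1. Introduction

Re-training a predictor for every candidate feature is expensive. Koepke and Bilenko (2012), henceforth KB, instead ask whether some transform of the feature correlates with the current loss gradient. Their Theorem 4.2 justifies this reduction. Their main result, Theorem 4.3, calibrates the resulting test by the bootstrap.

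KB obtain the validity of the bootstrap by citation, and that is where the difficulty lies. We prove it from three observations:

- *Splitting*: bootstrap draws with the same repetition counts share no observations, so they are i.i.d. Bounds for ordinary samples therefore transfer to the bootstrap.
- *Finite approximation*: once they transfer, Lindeberg's theorem on a finite net gives the limit.
- *Stability*: one linear bound controls both the effect of estimating the gradient and the critical value under alternatives.

Section 2 reviews earlier work and Section 3 fixes the problem. Sections 4.1–4.3 give the complete proof in every case reached by KB's citation. Section 4.4 handles a remaining heavy-tailed case, so no extra moment assumption is needed. Section 5 justifies the repairs, and Sections 6 and 7 conclude.

## 2. Related Work

The closest result is the one KB invoke, the bootstrap theorem for independence processes of van der Vaart and Wellner (1996, Section 3.8). It assumes uniform entropy bounds. Its proof uses a functional central limit theorem for varying measures, which in turn rests on chaining. Romano (1988) gave an earlier treatment of such tests, and Derumigny et al. (2025) give a recent general framework. Our argument needs neither entropy bounds nor a functional limit theorem for varying measures.

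For the ordinary bootstrap, Giné and Zinn (1990) and Præstgaard and Wellner (1993) work from the Donsker property through multiplier inequalities. Identity (3) below is the device behind those inequalities (see Ledoux & Talagrand, 1986), and our splitting is a two-coordinate counterpart of it. Dividing dependent variables into independent families is also an established idea (Hoeffding, 1963; Janson, 2004).

Several smaller steps are borrowed. Theorem 4.1 condenses KB's argument, and the Cauchy–Schwarz step in Theorem 4.6 is theirs. Lemma 4.3(a) is an elementary form of classical results on Gaussian suprema (Tsirelson, 1975). Section 4.4 uses rank coupling as in Hájek (1961) and a variance bound as in subsampling (Politis & Romano, 1994).

## 3. Feature Utility & the Independence Null

Let $X$ be the existing features, $X'$ the new feature and $Y$ the target. Let $\mathcal F_X$ and $\mathcal F_{X'}$ be the predictors using only $X$ and only $X'$, and let $f_0$ minimize $\mathbb E L(f(X),Y)$ over $\mathcal F_X$. Put $R(g)=\mathbb E L(f_0(X)+g(X'),Y)$. The feature is *useful* if $R(g)<R(0)$ for some $g\in\mathcal F_{X'}$.

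The test compares $X'$ with a descent direction $\Lambda$, typically the standardized negative gradient. Resampling the marginals separately simulates the hypothesis $X'\perp\Lambda$, and we prove the level under this null. KB describe their procedure as an independence test, but also claim its level under the larger null of zero correlation. That claim is false (Section 5).

## 4. A Direct Proof of Consistency

**Loss Assumptions.** We use KB's conditions along rays, for $g$ constant or in $\mathcal F_{X'}$.

**L1.** Expected losses are finite.

**L2.** If $R(g)<R(0)$, then $g$ *descends linearly*: for some $\rho>0$, $R(tg)\le R(0)-\rho t$ for all $t\in[0,1]$.

**L3.** $\Lambda$ has variance one. (a) If $\mathbb E[\Lambda g(X')]>0$, then $R(tg)<R(0)$ for small $t>0$. (b) If $g$ descends linearly, then $\mathbb E[\Lambda g(X')]>0$.

KB state only (a), but their proof also uses (b). Both hold when the derivative of $R(tg)$ at zero is a positive multiple of $-\mathbb E[\Lambda g(X')]$.

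**Predictor Assumptions.** The classes are closed under positive scaling and under shifts (KB's F1 and F2). Following the normalization in their equation (3), let
$$\mathcal G=\{g\in\mathcal F_{X'}:\mathbb E g(X')=0,\ \mathbb E g(X')^2=1\}.$$
We assume that $\mathcal G$ is nonempty and Donsker (their F4). For measurability, suprema over $\mathcal G$ are assumed computable on a countable subclass.

**Notation and Standard Facts.** The pairs $(X_i',\Lambda_i)$ are i.i.d. Let $\xi_i$ be the function $g\mapsto g(X_i')$ on $\mathcal G$. For a function $z$ on $\mathcal G$, put
$$\|z\|=\sup_g|z(g)|,\qquad \|z\|_\delta=\sup_{\|g-h\|_{L_2}\le\delta}|z(g)-z(h)|.$$
The Donsker property says that $n^{-1/2}\sum\xi_i$ converges weakly to a tight Gaussian process $W$, whose paths are bounded and uniformly $L_2$-continuous. We use two textbook consequences, both about ordinary samples (van der Vaart & Wellner, 1996, Corollary 2.3.12 and Lemma 2.10.14).

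**D1.** $\mathcal G$ is totally bounded in $L_2$, and $\lim_{\delta\to0}\limsup_k k^{-1/2}\mathbb E\|\sum_{i\le k}\xi_i\|_\delta=0$. In particular, $\mathbb E\|\sum_{i\le k}\xi_i\|\le C\sqrt k$.

**D2.** $\sup_g|n^{-1}\sum_i g(X_i')^2-1|\to0$ in probability.

Constants $C$ may change from line to line. A sequence of processes is *equicontinuous* if its $\|\cdot\|_\delta$ tends to zero in probability as $n\to\infty$ and then $\delta\to0$.

### 4.1. Equivalent Hypotheses

**Theorem 4.1:** *We have $\mathbb E\Lambda=0$, and the feature is useful if and only if $\mathbb E[\Lambda g(X')]>0$ for some $g\in\mathcal G$. If $g_0$ maximizes this covariance, usefulness is also equivalent to $R(tg_0)<R(0)$ for some $t>0$.*

*Proof.* By L2 and L3, the ray $\{tg:t>0\}$ contains an improvement exactly when $\mathbb E[\Lambda g(X')]>0$. The rays through the constants $\pm1$ contain none, because $f_0$ is optimal in a class closed under shifts. Hence $\mathbb E\Lambda=0$, so standardizing $g$ preserves the sign of $\mathbb E[\Lambda g(X')]$. Both equivalences follow. □

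### 4.2. Splitting the Bootstrap Sample

Let $I_1,\dots,I_n,J_1,\dots,J_n$ be independent uniform indices in $\{1,\dots,n\}$, independent of the data. Write $\mathbb P^*$ and $\mathbb E^*$ for conditioning on the data.

**Lemma 4.2:** *Suppose that $X'\perp\Lambda$, or that $\psi$ ignores its second argument. Let $\|\cdot\|_\circ$ be a seminorm with $\mathbb E\|\sum_{i\le k}\psi(X_i',\Lambda_i)\|_\circ\le\varphi(k)$ for all $k$, where $\varphi$ is concave and nondecreasing and $\varphi(0)=0$. Then for $l\le n$,*
$$\mathbb E\Big\|\sum_{i\le l}\psi(X'_{I_i},\Lambda_{J_i})\Big\|_\circ\le\sum_{r,s\ge0}\varphi\Big(\frac{l}{r!\,s!}\Big).$$

*Proof.* Give draw $i$ the type $(r,s)$ if $I_i$ occurs exactly $r$ times among the earlier $I$'s and $J_i$ occurs exactly $s$ times among the earlier $J$'s. Draws of one type have distinct $I$'s and distinct $J$'s. Given the indices, they therefore form an ordinary i.i.d. sample. Since $\binom nr n^{-r}\le1/r!$, its size $N_{rs}$ has mean at most $l/(r!s!)$. The triangle inequality bounds the left side by $\sum_{r,s}\mathbb E\varphi(N_{rs})$, and Jensen's inequality finishes the proof. □

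Note that $\sum_{r,s}(r!s!)^{-1/2}<13$. Taking $\varphi(k)=C\sqrt k$ gives
$$\mathbb E\Big\|\sum_{i\le l}\xi_{I_i}\Big\|\le C\sqrt l\qquad(l\le n).\tag{1}$$
If the bound $\varepsilon\sqrt k$ holds for all large $k$, take $\varphi(k)=\varepsilon\sqrt k+Ck^{1/4}$ to get
$$\max_{l\le n}\mathbb E\Big\|\sum_{i\le l}\psi(X'_{I_i},\Lambda_{J_i})\Big\|_\circ\le13\varepsilon\sqrt n+O(n^{1/4}).\tag{2}$$
Thus the bootstrap inherits the equicontinuity in D1. What remains is finite-dimensional.

**Lemma 4.3:** *(a) There is a constant $A$ such that $x\mapsto\mathbb P(\sup(W+\tau)\le x)$ is $A$-Lipschitz for every bounded function $\tau$ on $\mathcal G$.*

*(b) Let weights $a_i$, determined by the data and $J$, satisfy $\sum a_i=0$ and, in probability, $\sum a_i^2\to1$ and $\max|a_i|\to0$. If $B=\sum a_i\xi_{I_i}$ is equicontinuous, then*
$$\sup_{\tau,x}\big|\mathbb P^*(\sup(B+\tau)\le x)-\mathbb P(\sup(W+\tau)\le x)\big|\to0$$
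*in probability. The same holds for $B=\sum a_i\xi_i$, with $\mathbb P$ in place of $\mathbb P^*$, if the weights are independent of the $X_i'$.*

*Proof.* (a) Cover $\mathcal G$ by $A$ balls of $L_2$-radius one, with centers $g_j\in\mathcal G$. On ball $j$, write $W(g)=\rho(g)W(g_j)+W'(g)$, where $\rho(g)=\mathbb E[gg_j]\ge1/2$ and $W'$ is independent of the standard normal $W(g_j)$. Given $W'$, the supremum of $W+\tau$ over the ball increases with $W(g_j)$ at rate at least $1/2$. It therefore falls in an interval of length $h$ with probability at most $2h/\sqrt{2\pi}\le h$. Sum over the balls.

(b) Condition on the weights, and in the bootstrap case on the data. On a finite $\delta$-net, $B$ is a weighted sum of i.i.d. vectors, which we may center because $\sum a_i=0$. Their covariance tends to that of $W$ and their squared norms are uniformly integrable; in the bootstrap case this follows from the strong law. Lindeberg's theorem gives convergence on the net. Evaluating $B$ or $W$ at nearest net points changes it by at most its $\|\cdot\|_\delta$. All the maps $z\mapsto\sup(z+\tau)$ are 1-Lipschitz, so the approximation is uniform in $\tau$. Part (a) turns it into uniform convergence of distribution functions. □

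For $v\in\mathbb R^n$, with Euclidean norm $|v|$, define
$$Z[v]=\frac1{\sqrt n}\sum_i(v_i-\bar v)\xi_i,\qquad Z^*[v]=\frac1{\sqrt n}\sum_i(v_{J_i}-\bar v^*)\xi_{I_i},$$
where $\bar v$ and $\bar v^*$ are the averages of the $v_i$ and the $v_{J_i}$. Let $\lambda$ be $(\Lambda_1,\dots,\Lambda_n)$ standardized to empirical mean zero and variance one. Put $K=\sup Z[\lambda]$ and $F_0(x)=\mathbb P^*(\sup Z^*[\lambda]\le x)$.

**Theorem 4.4:** *If $X'\perp\Lambda$, then $F_0(K)$ converges in law to the uniform distribution on $[0,1]$, and for each $h>0$,*
$$\sup_x\,[F_0(x+h)-F_0(x)]\le2Ah+o_P(1).$$

We first prove this when the product class $\{\Lambda g(X'):g\in\mathcal G\}$ is Donsker. The hypotheses of the theorem KB cite imply this condition. So does any moment of $\Lambda$ above the second (Ledoux & Talagrand, 1986). Section 4.4 removes the condition.

*Proof for a Donsker product class.* Let $s$ be the empirical standard deviation of the $\Lambda_i$. Then
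$$sZ^*[\lambda]=n^{-1/2}\sum_i\Lambda_{J_i}\xi_{I_i}-\bar\Lambda^*\,n^{-1/2}\sum_i\xi_{I_i},$$
with $s\to1$ and $\bar\Lambda^*\to0$ in probability. By independence, the product class has the same $L_2$ distances as $\mathcal G$. So D1 for both classes, together with (2), makes $Z^*[\lambda]$ equicontinuous. D1 alone does the same for $Z[\lambda]$.

Finite variance gives $\max\lambda_i^2/n\to0$ almost surely. Under $\mathbb P^*$, the average $n^{-1}\sum\lambda_{J_i}^2$ has mean one and variance at most $\max\lambda_i^2/n$, while $\bar\lambda^*$ has mean zero and variance $1/n$. Hence Lemma 4.3(b) applies to both processes. Both $F_0$ and the distribution function of $K$ converge uniformly to that of $\sup W$, which is $A$-Lipschitz. This gives both assertions. □

### 4.3. Level, Bias and Power

Let $\hat\lambda$ be any estimate of $\lambda$ with empirical mean zero and variance one. It may depend arbitrarily on the data. Fix $\alpha\in(0,1)$ and set
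$$\hat K=\sup Z[\hat\lambda],\qquad F(x)=\mathbb P^*(\sup Z^*[\hat\lambda]\le x),\qquad c=\inf\{x:F(x)\ge1-\alpha\}.$$
KB's error parameter and bias bound are
$$\eta=\sqrt{8n}\,\sqrt{1-\tfrac1n\textstyle\sum_i\lambda_i\hat\lambda_i}=2|\lambda-\hat\lambda|,$$
$$b=\max\{F(c+\eta)-(1-\alpha),\ (1-\alpha)-F(c-\eta)\}.$$
Their formula mixes upper and lower tails; we write it with the distribution function throughout.

We will use the identity
$$\sum_ia_iz_i=\int_0^\infty\Big(\sum_{a_i>t}z_i-\sum_{a_i<-t}z_i\Big)dt.\tag{3}$$

**Lemma 4.5:** *Under any joint law of $(X',\Lambda)$, there is $\gamma=o_P(1)$ such that $\mathbb E^*\|Z^*[v]\|\le\gamma|v|$ for all $v\in\mathbb R^n$.*

*Proof.* Put $\mu_k=k^{-1}\mathbb E^*\|\sum_{i\le k}\xi_{I_i}\|$, so that $\mathbb E\mu_k\le C/\sqrt k$ by (1). Cutting into blocks of length $k$ shows that a sum of $m$ terms $\xi_{I_i}$ has conditional mean norm at most $m\mu_k+k\mu_1$. For fixed weights, (3) then gives
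$$\mathbb E^*\Big\|\sum a_i\xi_{I_i}\Big\|\le\mu_k\sum|a_i|+2k\mu_1\max|a_i|\le(\sqrt n\,\mu_k+2k\mu_1)|a|.$$
The weights in $Z^*[v]$ are independent of $I$ and satisfy $\mathbb E^*|a|\le|v|/\sqrt n$. Take $k=\lceil n^{1/3}\rceil$ and $\gamma=\mu_k+2k\mu_1/\sqrt n$. □

**Theorem 4.6 (Main theorem):** *Let $T$ be $K$ or $\hat K$, and reject the null when $T\ge c$.*

1. *Level. If $X'\perp\Lambda$ and $\eta=o_P(1)$, then $\mathbb P(T\ge c)\to\alpha$. For $T=K$, it suffices that $\eta=O_P(1)$.*
2. *Bias. If $X'\perp\Lambda$, the bias is asymptotically at most $b$, whatever the size of $\eta$. Precisely, for any constants $\beta_n$ with $\mathbb P(b\le\beta_n)\to1$,*
$$|\mathbb P(T\ge c)-\alpha|\le\beta_n+o(1).$$
3. *Power. If the feature is useful, then $\mathbb P(K\ge c)\to1$. The same holds for $\hat K$ if $\eta=o_P(\sqrt n)$.*

*Proof.* By Cauchy–Schwarz and D2, $|K-\hat K|\le(1+o_P(1))\eta/2$. Put $\varepsilon=\sqrt\gamma$ and $\kappa=\varepsilon\eta/2$. Lemma 4.5 and Markov's inequality give $\mathbb P^*(\|Z^*[\lambda-\hat\lambda]\|>\kappa)\le\varepsilon$. Hence
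$$F(x-\kappa)-\varepsilon\le F_0(x)\le F(x+\kappa)+\varepsilon\quad\text{for all }x.\tag{4}$$

*Level.* If $\eta=O_P(1)$, then $\kappa=o_P(1)$, so (4) and Theorem 4.4 give $\sup|F-F_0|=o_P(1)$. In both stated cases $T-K=o_P(1)$, and therefore $F(T)=F_0(K)+o_P(1)$ is asymptotically uniform. Finally, $T\ge c$ exactly when $F(T)\ge1-\alpha$.

*Bias.* With probability tending to one, $|T-K|+\kappa\le\eta$. On that event, (4) at $x=K$ gives
$$T\ge c\ \Longrightarrow\ F_0(K)\ge F(c-\eta)-\varepsilon\ge1-\alpha-b-\varepsilon,$$
$$T<c\ \Longrightarrow\ F_0(K)\le F(c+\eta)+\varepsilon\le1-\alpha+b+\varepsilon.$$
The claim follows because $F_0(K)$ is asymptotically uniform.

*Power.* Since $|\hat\lambda|=\sqrt n$, Lemma 4.5 and Markov's inequality give $c\le\gamma\sqrt n/\alpha=o_P(\sqrt n)$. For the $g$ supplied by Theorem 4.1,
$$K/\sqrt n\ge n^{-1}\sum_i\lambda_ig(X_i')\to\mathbb E[\Lambda g(X')]>0.$$
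The bound on $|K-\hat K|$ handles $\hat K$. □

Parts 1 and 2 do not use the loss assumptions beyond the standardization of $\Lambda$. They therefore also apply with a fixed estimated gradient, independent of $X'$, in the role of $\Lambda$. This recovers the level statement that KB obtain by citation.

### 4.4. Heavy-Tailed Gradients

With only two moments, multiplication by $\Lambda$ can destroy the Donsker property (Ledoux & Talagrand, 1986). The theorem KB cite is then unavailable. We cover this case by setting aside the largest weights, whose contribution the bootstrap reproduces without any Gaussian limit.

*Proof of Theorem 4.4 in general.* Condition on the sequence $(\Lambda_i)$ and put $a_i=\lambda_i/\sqrt n$. Almost surely, $\max|a_i|\to0$ and the empirical laws of the $\lambda_i^2$ are uniformly integrable. Relabel so that $|a_1|\ge\dots\ge|a_n|$. Fix a small $\theta>0$ and let $k=\lceil\theta n\rceil$. Each of the next three changes has mean norm at most $C\sqrt\theta+o(1)$, with $C$ independent of $\theta$.

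*Step 1: replace $Z^*[\lambda]$ by $\sum a_i\xi_{I_i}$.* Dropping the centering costs $O(n^{-1/2})$ by (1). Rearrange the $a_{J_i}$ into a vector $a^*$ ordered like $a$. This preserves the bootstrap law, since the $I_i$ are i.i.d. and independent of $J$.

For each $t$, the sets $\{i:a_i^*>t\}$ and $\{i:a_i>t\}$ are now nested. Their sizes differ by a centered binomial variable. Its variance is at most $t^{-2}$ because $|a|=1$, and it vanishes for $|t|>\max|a_i|$. Integrating over $t$ and using (1),
$$\mathbb E\Big\|\sum(a_i^*-a_i)\xi_{I_i}\Big\|\le C\int_0^{\max|a_i|}t^{-1/2}dt\to0.$$

*Step 2: remove repetitions among $I_1,\dots,I_k$.* Keep first occurrences, and replace repeats by distinct indices drawn uniformly from the unused ones. By symmetry, the result $I_1',\dots,I_k'$ is a uniform sample without replacement.

Among the first $l\le k$ draws, the expected number with exactly $r\ge1$ earlier occurrences is at most $l(l/n)^r/r!\le l^2/(nr!)$. Split by $r$ as in Lemma 4.2. A sum of $\xi_{I_i}-\xi_{I_i'}$ over any set of these repeats, chosen using only the indices, then has mean norm at most $Cl/\sqrt n$. By (3) and the ordering of the weights, the change costs at most
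$$Cn^{-1/2}\sum_{i\le k}|a_i|\le C\sqrt{k/n}.$$

*Step 3: center the remaining weights.* The average $m$ of $a_{k+1},\dots,a_n$ satisfies $|m|\le\sqrt k/(n-k)$. Replace these weights by $d_i=a_i-m$ in both processes, at cost $C|m|\sqrt n$.

The original and bootstrap processes have become
$$H+\sum_{i>k}d_i\xi_i\quad\text{and}\quad H'+\sum_{i>k}d_i\xi_{I_i},\qquad H=\sum_{i\le k}a_i\xi_i,\quad H'=\sum_{i\le k}a_i\xi_{I_i'}.$$
In each, the two summands are independent, under $\mathbb P$ and $\mathbb P^*$ respectively. Since $|d_i|\le2/\sqrt k$, the sums over $i>k$ are equicontinuous by (3), D1 and (2). Uniform integrability gives $\sigma^2:=\sum d_i^2\ge1/4$ for small $\theta$ and large $n$.

Put $\Psi(\tau,x)=\mathbb P(\sup(\sigma W+\tau)\le x)$, which is $2A$-Lipschitz in $x$. Lemma 4.3(b) with weights $d_i/\sigma$, and Markov's inequality for the three changes, give
$$\mathbb P(K\le x)\approx\Phi_n(x):=\mathbb E\Psi(H,x),\qquad F_0(x)\approx\mathbb E^*\Psi(H',x).$$
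Here $\approx$ means that the difference tends to zero in probability, uniformly in $x$, as $n\to\infty$ and then $\theta\to0$.

Now $\mathbb E^*\Psi(H',x)$ is a U-statistic of degree $k$ in $X_1',\dots,X_n'$, with mean $\Phi_n(x)$ and kernel in $[0,1]$. Such a statistic has variance at most $k/n$ (Hoeffding, 1948). Chebyshev's inequality at finitely many quantiles of $\Phi_n$, and monotonicity between them, give $F_0\approx\Phi_n$. Since $\Phi_n$ is a nonrandom $2A$-Lipschitz distribution function, both assertions hold conditionally on $(\Lambda_i)$. Dominated convergence removes the conditioning. □

## 5. Evaluation of the Assumptions

We show that the printed statements fail without our repairs. In the first two examples, $X$ is constant, the loss is squared error, the predictors are affine, and $S$ is a fair sign independent of $X'$.

**The null.** Let $X'$ equal $-2,0,2$ with probabilities $1/8,3/4,1/8$, and let $Y=SX'$. Then $f_0=0$, $\Lambda=Y$, and no function of $X'$ reduces the loss. Here $\mathcal G=\{\pm x\}$, and $K$ converges in law to $|N(0,4)|$. By Lemma 4.3(b), the bootstrap limit is $|N(0,1)|$. Even with $\eta=0$, the test at $\alpha=0.05$ rejects with limiting probability about $0.33$.

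**Condition L3(b).** Let $X'$ be a fair sign, $Y=X'+S$ and $\Lambda=S$. Then $\mathbb E[\Lambda g(X')]=0$ for every $g$, so L3(a) holds vacuously. Yet $g(x)=x$ reduces the loss.

**Standardization.** Over a class closed under positive scaling, the unnormalized supremum is zero or infinite. Nor can the Donsker condition be replaced by boundedness of each function, as KB's F4 suggests. If $X'$ is uniform on $[0,1]$, standardized indicators of short intervals give $K=\infty$, and the test always rejects.

## 6. Future Work

The first example calls for a calibration that preserves the conditional variance of $\Lambda$ given $X'$. Resampling pairs and recentering is the natural candidate. It would be useful to know whether it remains valid under assumptions as weak as those of Section 4.4. Lemma 4.2 holds at every sample size, so it may also yield explicit error rates.

## 7. Conclusions

Under independence, a bootstrap of the two marginals is a union of ordinary samples of rapidly decreasing expected size. This fact and Lindeberg's theorem replace the general bootstrap theorem behind the feature utility test. They give the corrected form of KB's main theorem with the original bias bound, for every Donsker class of standardized transforms and every gradient of finite variance.
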